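\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2.6cm,right=2.6cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spn}{span}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rc}{r_{\mathrm{c}}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of permutation recovery]{A short proof of permutation recovery for gradient flow in multi-spiked tensor estimation}
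\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-spiked tensor PCA, gradient flow, permutation recovery, leave-one-out method}

\begin{abstract}
We consider gradient flow for the maximum likelihood estimation of \(r\) orthogonal spikes from \(M\) noisy observations of a tensor of order \(p\ge3\) in dimension \(N\). Ben Arous, Gerbelot, and Piccolo proved that, from a random start with positive correlations, the flow recovers all spikes up to a permutation when \(M\gg N^{p-1}\), and they identified the permutation by a greedy rule. We give a short, self-contained proof of this theorem. It needs only \(M\ge N^\alpha\) for some \(\alpha>p-2\), as in the case of a single spike. The proof uses neither bounding flows nor an induction over the spikes. It rests on a contraction inequality for the off-diagonal correlations and on a leave-one-out bound for the noise.
\end{abstract}

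\maketitle
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Gradient methods often succeed on nonconvex landscapes in high dimensions, and the \emph{spiked tensor model} of Richard and Montanari~\cite{RM} is a standard setting in which to ask why. For one spike, Ben Arous, Gheissari, and Jagannath~\cite{BGJthr} showed that gradient flow succeeds with \(N^\alpha\) samples for any \(\alpha>p-2\). With several spikes the estimators compete, and one must also determine which estimator finds which spike. Ben Arous, Gerbelot, and Piccolo~\cite{BGP} solved this problem: the matching is obtained greedily from the initial correlations. Their proof controls the noise for the first spike by the bounding flows method~\cite{BGJbf}. It then recovers the spikes one at a time, following the correlations through several thresholds at each step, and relies on~\cite{BGPlan} for part of this analysis. Beyond the first spike it requires \(M\gg N^{p-1}\).

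Here we give a proof that treats all spikes at once. Its probabilistic content is a net argument, Markov's inequality, and the law of large numbers. The rest is a single continuity argument for an ordinary differential equation. The same proof lowers the sample size for all spikes to that of the first.

\subsection{Model}

We use the setting of~\cite{BGP}. Fix \(p\ge3\), \(r\ge1\), and signal-to-noise ratios (SNRs) \(\lambda_1\ge\dots\ge\lambda_r>0\). The spikes \(\boldsymbol v_1,\dots,\boldsymbol v_r\) are the columns of an unknown element of
\[
\mathcal S_{N,r}=\{\boldsymbol X=[\boldsymbol x_1,\dots,\boldsymbol x_r]\in\R^{N\times r}\colon \boldsymbol X^\top\boldsymbol X=N\boldsymbol I_r\}.
\]
The data are \(\boldsymbol Y^\ell=\sqrt N\sum_i\lambda_i(\boldsymbol v_i/\sqrt N)^{\otimes p}+\boldsymbol W^\ell\) for \(1\le\ell\le M\), where all entries of the tensors \(\boldsymbol W^\ell\) are independent standard Gaussians. Maximizing the likelihood amounts to minimizing over \(\mathcal S_{N,r}\) the risk
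\[
\mathcal R(\boldsymbol X)=\frac{1}{\sqrt M\,N^{\frac{p-1}2}}\sum_{j=1}^r\lambda_j\langle\boldsymbol W,\boldsymbol x_j^{\otimes p}\rangle-N\sum_{i,j=1}^r\lambda_i\lambda_j\,m_{ij}(\boldsymbol X)^p .
\]
Here \(\boldsymbol W=-M^{-1/2}\sum_\ell\boldsymbol W^\ell\) is again a standard Gaussian tensor, and \(m_{ij}(\boldsymbol X)=\langle\boldsymbol v_i,\boldsymbol x_j\rangle/N\) are the \emph{correlations}.

\subsection{Gradient flow dynamics}

Write \(\sym A=(A+A^\top)/2\), and let \(\hat\nabla\) be the Euclidean gradient. Gradient flow on \(\mathcal S_{N,r}\) is the solution of
\begin{equation}\label{eq:GF}
\dot{\boldsymbol X}_t=-\hat\nabla\mathcal R(\boldsymbol X_t)+\frac1N\boldsymbol X_t\sym\big(\boldsymbol X_t^\top\hat\nabla\mathcal R(\boldsymbol X_t)\big).
\end{equation}
Under \(\Prob\), the starting point \(\boldsymbol X_0\) is uniform on \(\mathcal S_{N,r}\) and independent of \(\boldsymbol W\). We write \(m(t)\) for the matrix with entries \(m_{ij}(t)=m_{ij}(\boldsymbol X_t)\), and \(\Prob^+\) for \(\Prob\) conditioned on all entries of \(m(0)\) being positive.

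\smallskip
\noindent\emph{Notations.} We set \([n]=\{1,\dots,n\}\). The norm \(\norm{\cdot}\) is Euclidean for vectors and Frobenius for matrices, and \(G_{i\cdot}\) is the \(i\)th row of a matrix \(G\). The relation \(x_N\gg y_N\) means \(x_N/y_N\to\infty\).

\subsection{Main results}

The first statement is the main theorem of~\cite{BGP} (Theorem~1.1 there), with the hypothesis \(M\gg N^{p-1}\) weakened.

\begin{thm}[Recovery up to a permutation]\label{thm:main}
Suppose that \(M\ge N^\alpha\) for some fixed \(\alpha>p-2\), and let \(T_0\gg N^{\frac{p-2}2}\). There is a permutation \(\sigma^\ast\) of \([r]\), determined by \(m(0)\), such that for every \(\varepsilon>0\),
\[
\lim_{N\to\infty}\Prob^+\Big(\inf_{t\ge T_0}\,\min_{j\in[r]}\,m_{\sigma^\ast(j)j}(t)\ge1-\varepsilon\Big)=1 .
\]
\end{thm}

The permutation is given by the following rule from~\cite{BGP,BGPsgd}.

\begin{defn}[Greedy maximum selection]
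Give the pair \((i,j)\) the score \(I_{ij}=\lambda_i\lambda_jm_{ij}(0)^{p-2}\). For \(k=1,2,\dots\), let \((i_k^\ast,j_k^\ast)\) be the pair of largest score among those that share neither a row nor a column with an earlier choice. Stop when no such pair has a positive score. The chosen pairs are called \emph{selected}, and \(\rc\) is their number.
\end{defn}

Almost surely, \(\rc=r\) if \(p\) is even or if all initial correlations are positive. For \(k\in[\rc]\), put
\[
t_k^\ast=\frac1{p(p-2)\,I_{i_k^\ast j_k^\ast}}.
\]
These times increase with \(k\) and are of order \(N^{\frac{p-2}2}\) in probability. Since the hypothesis \(M\ge N^\alpha\) weakens as \(\alpha\) decreases, we assume from now on that \(p-2<\alpha\le p-1\), and we set
\[
\kappa=\frac{\alpha-p+2}8,\qquad H=N^{\frac{p-2}2+\kappa}.
\]
The next theorem allows all initial signs and locates each recovery in time.

\begin{thm}\label{thm:precise}
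Let \(M\ge N^\alpha\) and \(\varepsilon\in(0,1)\). With \(\Prob\)-probability tending to one, the following hold.
\begin{itemize}
\item[(a)] On \([0,H]\), the selected correlations keep their signs and the others have modulus at most \(\varepsilon\). For each \(k\in[\rc]\),
\[
|m_{i_k^\ast j_k^\ast}(t)|\le\varepsilon\ \text{ for } t\le(1-\varepsilon)t_k^\ast,
\qquad
|m_{i_k^\ast j_k^\ast}(t)|\ge1-\varepsilon\ \text{ for }(1+\varepsilon)t_k^\ast\le t\le H .
\]
\item[(b)] If \(\rc\ge r-1\), then \(|m_{i_k^\ast j_k^\ast}(t)|\ge1-\varepsilon\) also for all \(t\ge H\) and \(k\in[\rc]\).
\end{itemize}
\end{thm}

Every row and every column of \(m\) has norm at most one. An entry of modulus at least \(1-\varepsilon\) therefore forces the others in its row and column to have modulus at most \(\sqrt{2\varepsilon}\). This gives the \emph{sequential elimination} described in~\cite{BGP}.

\begin{cor}[Sequential elimination]\label{cor:seq}
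Let \(M\ge N^\alpha\) and \(\varepsilon,\varepsilon'>0\). With \(\Prob\)-probability tending to one, for all \(k\in[\rc]\), \(i\ne i_k^\ast\), and \(j\ne j_k^\ast\), the bounds
\[
|m_{i_k^\ast j_k^\ast}(t)|\ge1-\varepsilon,\qquad |m_{i_k^\ast j}(t)|\le\varepsilon',\qquad|m_{ij_k^\ast}(t)|\le\varepsilon'
\]
hold for \((1+\varepsilon)t_k^\ast\le t\le H\), and also for all \(t\ge H\) if \(\rc\ge r-1\).
\end{cor}

\begin{rmk}[Scope]
Theorem~\ref{thm:precise} and Corollary~\ref{cor:seq} correspond to the refinements~\cite[Theorems 1.3 and 1.6]{BGP}. Those are stated for all initial signs and all time horizons, and are proved there for positive initial correlations (see~\cite[Section 2.2]{BGP}). We obtain them in full in that case, and more generally whenever \(p\) is even or \(\rc\ge r-1\).

For odd \(p\) and \(1\le\rc\le r-2\), we prove recovery on \([T_0,H]\) for any \(T_0\gg N^{\frac{p-2}2}\), but we make no claim after time \(H\). At later times the noise may carry negative correlations across zero, and the stability of a recovered spike depends on where the other columns go. For instance, if \(p\) is odd and \(\lambda_1>\lambda_2\), then \(m=\operatorname{diag}(-1,1)\) is unstable for the noiseless flow under a rotation of the two columns, although \(\boldsymbol x_2=\boldsymbol v_2\).
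\end{rmk}

\subsection{Related works}

The closest works are~\cite{BGP} and its two companions. The greedy rule, sequential elimination, and the comparison of each correlation with a scalar equation that blows up are taken from there. For Langevin dynamics with separated SNRs, \cite{BGPlan} recovers all spikes with order \(N^{p-1}\) samples and leaves open whether fewer suffice. For online stochastic gradient descent, \cite{BGPsgd} reaches \(N^{p-2}\) up to a logarithm by using a fresh sample at each step. To our knowledge, the exponent \(p-2\) for all spikes is new for gradient flow. Greedy matchings with sharp transition times have since been found in shallow neural networks~\cite{RNWL} and in tensor factorization from a vanishing initialization~\cite{YGG}. Tensor power iteration is analyzed by Gaussian conditioning in~\cite{HHYC,WZ}. For one spike, Langevin dynamics with averaging and a restart succeeds with fewer than \(N^{p-2}\) samples~\cite{DS,Kh}.

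Both of our tools have precedents. Lemma~\ref{lem:loo} is a geometric counterpart of the finite-order expansion behind bounding flows~\cite{BGJbf,BGJthr}, with nonlinear Krylov subspaces in place of iterated generators. The use of rotation invariance to control the noise in the direction of a spike goes back at least to~\cite{BGJthr}, and a comparison with a signal-free trajectory is used in~\cite{Kh}. Leaving out part of the model to gain independence is a familiar device in nonconvex estimation~\cite{CCFM,CLPC}. Lemma~\ref{lem:contraction} applies the classical principle that a diagonally dominant linear system contracts a weighted \(\ell^1\) norm.

\subsection{Outline of proofs}

Near the start, each correlation approximately solves \(\dot m_{ij}=p\lambda_i\lambda_jm_{ij}^{p-1}\). For the \(k\)th selected pair, this equation blows up at time \(t_k^\ast\). Relabel so that the selected pairs lie on the diagonal. We use only one consequence of the greedy rule: an off-diagonal entry \(m_{ij}\) cannot blow up until after one of \(m_{ii}\), \(m_{jj}\) has done so.

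The orthogonality constraint couples \(m_{ij}\) to \(m_{ji}\). For suitable constant weights, this coupling damps a weighted sum of \(|m_{ij}|\) and \(|m_{ji}|\) at a rate of order \(m_{ii}^p+m_{jj}^p\). The inequality holds for all nonnegative diagonal entries, so we never need to know which spikes have been recovered. Each off-diagonal entry moves freely until one of its two diagonal entries rises, and is damped from then on.

For the noise in the direction \(\boldsymbol v_i\), start from the span of the initial columns and the \emph{other} spikes, and apply the noise gradient a bounded number of times. The resulting subspace has bounded dimension and is built without \(\boldsymbol v_i\), so it is almost orthogonal to \(\boldsymbol v_i\). The flow stays close to it until \(\boldsymbol v_i\) itself is found. Recovering another spike only moves the flow within this subspace, which is why later spikes cost no more samples than the first.

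\subsection{Overview}

Section~\ref{sec:det} reduces the theorems to two deterministic propositions. Section~\ref{sec:prelim} contains the two tools, and Section~\ref{sec:proofs} proves the propositions. The probabilistic estimates are in Appendix~\ref{app}.

\section{Main results in deterministic form}\label{sec:det}

We rescale to unit vectors. Let \(U=\boldsymbol X/\sqrt N\), with columns \(u_j\), and let \(V\) have columns \(e_i=\boldsymbol v_i/\sqrt N\), so that \(m=V^\top U\). Then~\eqref{eq:GF} reads
\begin{equation}\label{eq:U}
\dot U=VG+Z-US,\qquad S=\sym(m^\top G+U^\top Z).
\end{equation}
Here \(G_{ij}=w_{ij}m_{ij}^{p-1}\) with \(w_{ij}=p\lambda_i\lambda_j\), and the \(j\)th column of \(Z\) is \(M^{-1/2}\lambda_j\zeta(u_j)\), where
\[
\zeta(u)=-N^{-1/2}\,\hat\nabla_u\langle\boldsymbol W,u^{\otimes p}\rangle .
\]
We use the scales
\[
\eta=N^{-1/2},\qquad T_\ast=\eta^{2-p},\qquad\delta=N^{-\alpha/2}\ge M^{-1/2},\qquad\omega=N^{-2\kappa}.
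\]
They are the initial size of the correlations, the time scale of recovery, the noise level, and a small error parameter. They satisfy
\begin{equation}\label{eq:scales}
\eta\le\omega,\qquad\eta^{p-1}\le\delta\le\omega\eta,\qquad\delta T_\ast=\omega^2,\qquad\delta H\le\omega,\qquad\delta\eta^{p-1}H^2=\omega\eta .
\end{equation}

\subsection{Conditions on the initialization and the noise}

For \(i\in[r]\), define increasing subspaces of \(\R^N\) by
\[
\mathcal K_{i,0}=\spn\big(\{u_j(0)\colon j\in[r]\}\cup\{e_l\colon l\ne i\}\big),
\qquad
\mathcal K_{i,n+1}=\spn\big(\mathcal K_{i,n}\cup\zeta(\mathcal K_{i,n})\big),
\]
and let \(\Pi_{i,n}\) be the orthogonal projection onto \(\mathcal K_{i,n}\). Put \(n_0=\lceil1/(4\kappa)\rceil\), so that \(\omega^{n_0}\le\eta\). Call \(y\in\R^{r\times r}\) \emph{generic} if the \(r^2\) numbers \(\lambda_i\lambda_jy_{ij}^{p-2}\) are nonzero and distinct.

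\begin{defn}[Conditions 1--3]
Let \(C_0>0\), and let \(\mathcal Y\) be a compact set of generic matrices. We consider the following conditions on a realization of \((V,\boldsymbol W,\boldsymbol X_0)\).
\begin{enumerate}
\item The map \(\zeta\) is \(C_0\)-Lipschitz on the unit ball.
\item \(\norm{\Pi_{i,n_0+1}e_i}\le C_0\eta\) for every \(i\in[r]\).
\item \(m(0)/\eta\in\mathcal Y\).
\end{enumerate}
\end{defn}

Rotating \(V\), \(\boldsymbol W\), and \(\boldsymbol X_0\) together leaves the process \(m\) unchanged, and the law of \((\boldsymbol W,\boldsymbol X_0)\) is rotation invariant. Hence the law of \(m\) does not depend on \(V\). We may therefore take \(V\) to be a uniformly random orthonormal frame, independent of \((\boldsymbol W,\boldsymbol X_0)\).

\begin{lem}\label{lem:prob}
The matrix \(m(0)/\eta\) converges in law to a standard Gaussian matrix. For every \(\gamma>0\), there are \(C_0\) and \(\mathcal Y\) such that Conditions 1--3 hold with probability at least \(1-\gamma\) for all large \(N\).
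\end{lem}

We prove this lemma in Appendix~\ref{app}.

\subsection{Deterministic statements}

Fix \(C_0\) and \(\mathcal Y\), and assume \(M\ge N^\alpha\).

\begin{prop}[Recovery]\label{prop:recovery}
Let \(\varepsilon\in(0,1)\). For all large \(N\), every realization satisfying Conditions 1--3 has property \textup{(a)} of Theorem~\ref{thm:precise}.
\end{prop}

\begin{prop}[Stability]\label{prop:stability}
For every \(\varepsilon\in(0,1)\) there is \(\varepsilon'\in(0,1)\) with the following property for all large \(N\). Assume Conditions 1--3 and \(\rc\ge r-1\). Suppose that at some time \(t_0\) the selected correlations have their initial signs and modulus at least \(1-\varepsilon'\), and the others have modulus at most \(\varepsilon'\). Then the selected correlations have modulus at least \(1-\varepsilon\) for all \(t\ge t_0\).
\end{prop}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:main} and~\ref{thm:precise}}]
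Under Condition 3, the ratios \(t_k^\ast/T_\ast\) are bounded above and below. Hence \(2t_k^\ast\le\min(T_0,H)\) for large \(N\). Under Conditions 1--3, Proposition~\ref{prop:recovery} gives (a). Applied with \(\varepsilon'\), it also gives the hypothesis of Proposition~\ref{prop:stability} at \(t_0=H\), and thus (b). Since \(\gamma\) is arbitrary in Lemma~\ref{lem:prob}, Theorem~\ref{thm:precise} follows.

The probability that all entries of \(m(0)\) are positive tends to \(2^{-r^2}>0\). The same conclusions therefore hold with \(\Prob^+\)-probability tending to one. In this case \(\rc=r\), and Theorem~\ref{thm:main} follows with \(\sigma^\ast(j_k^\ast)=i_k^\ast\).
\end{proof}

\section{Preliminary results}\label{sec:prelim}

In this section and the next we assume Conditions 1--3. The letters \(C\) and \(c\) denote positive constants independent of \(N\) and \(t\). Since \(\zeta(0)=0\), Condition 1 gives \(\norm Z\le C\delta\).

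We permute the spikes and the columns separately, each with its SNR, so that the selected pairs become \((1,1),\dots,(\rc,\rc)\). Equation~\eqref{eq:U} keeps its form, with positive weights \(w_{ij}\) that need no longer be symmetric. For even \(p\), changing the sign of a spike affects neither the flow nor the scores. Thus, for either parity, we may assume that \(m_{kk}(0)>0\) for \(k\in[\rc]\).

\subsection{Leave-one-out bound for the noise}

\begin{lem}\label{lem:loo}
Let \(\mathcal T\le H\). Suppose that \(S(t)\succeq-\theta(t)\boldsymbol I_r\) on \([0,\mathcal T]\), where \(\theta\ge0\) and \(\int_0^{\mathcal T}\theta\le1\). Then for all \(i,j\in[r]\) and \(t\le\mathcal T\),
\[
|m_{ij}(t)|+|\langle e_i,\zeta(u_j(t))\rangle|\le C\Big(\eta+\int_0^t\norm{G_{i\cdot}}\Big).
\]
\end{lem}

\begin{proof}
Fix \(i\), write \(\Pi_n=\Pi_{i,n}\) and \(\Pi_n^\perp=\boldsymbol I_N-\Pi_n\), and put \(R_n=\Pi_n^\perp U\). Then
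\[
R_n(0)=0,\qquad\dot R_n=\Pi_n^\perp(VG+Z)-R_nS .
\]
Since \(\mathcal K_{i,n}\) contains every spike other than \(e_i\), we have \(\norm{\Pi_n^\perp VG}\le\norm{G_{i\cdot}}\). For \(n\ge1\) it also contains \(\zeta(\Pi_{n-1}u_j)\), so
\begin{equation}\label{eq:depth}
\norm{\Pi_n^\perp\zeta(u_j)}\le\norm{\zeta(u_j)-\zeta(\Pi_{n-1}u_j)}\le C_0\norm{R_{n-1}} .
\end{equation}
Using \(\langle R_n,R_nS\rangle\ge-\theta\norm{R_n}^2\) and Gr\"onwall's inequality, we obtain
\[
\norm{R_n(t)}\le C\int_0^t\big(\norm{G_{i\cdot}}+\delta\norm{R_{n-1}}\big).
\]
Now \(\norm{R_0}\le\sqrt r\) and \(\delta t\le\omega\). Iterating \(n_0\) times gives \(\norm{R_{n_0}(t)}\le C(\omega^{n_0}+\int_0^t\norm{G_{i\cdot}})\), and \(\omega^{n_0}\le\eta\). Finally, for \(x=u_j\) or \(x=\zeta(u_j)\), Condition 2 and~\eqref{eq:depth} yield
\[
|\langle e_i,x\rangle|\le\norm{\Pi_{n_0+1}e_i}\,\norm x+\norm{\Pi_{n_0+1}^\perp x}\le C\big(\eta+\norm{R_{n_0}}\big).\qedhere
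\]
\end{proof}

\subsection{Evolution equations for the correlations}

Given \(q\in\{0,\dots,r\}\), we split off the first \(q\) diagonal entries of \(m\). Put
\[
a_i=m_{ii}\mathbf 1_{i\le q},\qquad g_i=w_{ii}a_i^{p-1},\qquad A=\operatorname{diag}(a_i),\qquad\Gamma=\operatorname{diag}(g_i),
\]
and write \(m=A+b\) and \(G=\Gamma+F\). Thus \(F_{ij}=w_{ij}b_{ij}^{p-1}\), and \(\Gamma b\) has zero diagonal.

\begin{lem}\label{lem:evolution}
We have
\begin{align}
S&=A\Gamma+\sym(\Gamma b)+\sym(m^\top F+U^\top Z),\label{eq:S}\\
\dot a_k&=(1-a_k^2)g_k+E_{kk}&&\text{for }k\le q,\label{eq:a}\\
\dot b_{ij}&=w_{ij}b_{ij}^{p-1}-\big(a_jg_j+\tfrac12a_ig_i\big)b_{ij}-\tfrac12a_ig_jb_{ji}+E_{ij}&&\text{for all other entries,}\label{eq:b}
\end{align}
where
\begin{equation}\label{eq:E}
E=V^\top Z-m\sym(m^\top F+U^\top Z)-b\sym(\Gamma b).
\end{equation}
\end{lem}

\begin{proof}
The identity \(m^\top G=A\Gamma+b^\top\Gamma+m^\top F\) gives~\eqref{eq:S}. By~\eqref{eq:U},
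\[
\dot m=G+V^\top Z-mS=(\boldsymbol I_r-A^2)\Gamma+F-bA\Gamma-A\sym(\Gamma b)+E .
\]
The entries of this identity are~\eqref{eq:a} and~\eqref{eq:b}.
\end{proof}

\subsection{A comparison inequality}

Put \(c_i=w_{ii}^{1/p}\), and for \(i\ne j\) define
\[
L_{ij}=c_i|b_{ij}|+c_j|b_{ji}|.
\]

\begin{lem}[Contraction]\label{lem:contraction}
Let \(\beta\ge0\). At almost every time at which \(a_i,a_j\ge-\beta\),
\[
\dot L_{ij}\le-\Big(\frac{|a_ig_i|+|a_jg_j|}{2p}-C\beta\Big)L_{ij}+C\big(\norm F+\norm E\big),
\]
where \(C\) depends only on \(p\) and the SNRs.
\end{lem}

\begin{proof}
Let \(x_i=c_i|a_i|\). Then \(|a_ig_i|=x_i^p\) and \(c_i|a_ig_j|=c_jx_ix_j^{p-1}\). Also \(a_ig_i\ge x_i^p-C\beta\), since \(|a_i|\le1\), and likewise for \(j\). Hence~\eqref{eq:b} gives, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}\,c_i|b_{ij}|\le-\big(x_j^p+\tfrac12x_i^p-C\beta\big)c_i|b_{ij}|+\tfrac12x_ix_j^{p-1}c_j|b_{ji}|+C\big(\norm F+\norm E\big).
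\]
Add the same inequality with \(i\) and \(j\) exchanged. Apart from \(C\beta\), the coefficient of \(c_i|b_{ij}|\) in the sum is
\[
-x_j^p-\tfrac12x_i^p+\tfrac12x_jx_i^{p-1}\le-\tfrac1{2p}\big(x_i^p+x_j^p\big),
\]
by Young's inequality \(x_jx_i^{p-1}\le\frac1px_j^p+\frac{p-1}px_i^p\). The coefficient of \(c_j|b_{ji}|\) obeys the same bound.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{Recovery of all selected spikes}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:recovery}}]
Since \(\mathcal Y\) is compact, any sequence of counterexamples with \(N\to\infty\) has a subsequence along which \(m(0)/\eta\) converges to a generic matrix \(y\). It therefore suffices to prove (a) for large \(N\) along a sequence with this property. The greedy selection is then eventually constant. We use the splitting with \(q=\rc\), and we use~\eqref{eq:scales} without comment.

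For \(k\in[\rc]\), let \(s_k=\lim t_k^\ast/T_\ast=\big((p-2)w_{kk}y_{kk}^{p-2}\big)^{-1}\). The solution of \(z'=w_{ij}z^{p-1}\) with \(z(0)=y_{ij}\) is
\[
z_{ij}(s)=y_{ij}\big(1-(p-2)w_{ij}y_{ij}^{p-2}s\big)^{-\frac1{p-2}}.
\]
Suppose that \(i\ne j\) and \(k=\min(i,j)\le\rc\). The pair \((i,j)\) was available at step \(k\) of the selection and was not chosen. Hence \(w_{ij}y_{ij}^{p-2}<w_{kk}y_{kk}^{p-2}\), and \(z_{ij}\) is finite on a neighborhood of \([0,s_k]\). Choose \(B_0\) larger than \(\max_{[0,s_k]}|z_{ij}|\) for all these pairs and larger than \(\norm y\), and put \(B=3B_0\max_ic_i/\min_ic_i\).

Let \(\mathcal T\) be the first time at which some \(|b_{ij}|\) equals \(B\eta\), or some \(a_k\) with \(k\le\rc\) vanishes, or \(t=H\). We work on \([0,\mathcal T]\), where \(0\le a_i\le1\) and \(g_i\ge0\), and show that \(\mathcal T=H\). Constants may depend on \(y\), \(B\), and \(\varepsilon\).

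\smallskip
\noindent\emph{Step 1: the error terms.} Put \(Q=\sum_{i\ne j}g_i|b_{ij}|\ge\norm{\Gamma b}\) and \(J=\int_0^{\mathcal T}Q\). Since \(\norm F\le C\eta^{p-1}\le C\delta\), formula~\eqref{eq:E} gives
\begin{equation}\label{eq:crude}
\norm F+\norm E\le C(\delta+\eta Q).
\end{equation}
Integrating Lemma~\ref{lem:contraction} with \(\beta=0\), and integrating~\eqref{eq:a}, we obtain
\[
\int_0^{\mathcal T}a_ig_i|b_{ij}|\le C(\omega+\eta J),\qquad\int_0^{\mathcal T}(1-a_i^2)g_i\le1+C(\omega+\eta J).
\]
Since \(1\le a_i+(1-a_i^2)\), we have \(g_i|b_{ij}|\le a_ig_i|b_{ij}|+B\eta(1-a_i^2)g_i\). Thus \(J\le C(\omega+\eta J)\), and so
\begin{equation}\label{eq:J}
J\le C\omega .
\end{equation}
By~\eqref{eq:a} and~\eqref{eq:crude}, the selected entries are therefore almost increasing:
\begin{equation}\label{eq:mono}
a_k(t)\ge a_k(t')-C\omega\qquad\text{for }t'\le t\le\mathcal T .
\end{equation}
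By~\eqref{eq:S} and \(A\Gamma\succeq0\), we have \(S\succeq-C(Q+\delta)\boldsymbol I_r\). In view of~\eqref{eq:J}, Lemma~\ref{lem:loo} applies. Put \(\psi_i(t)=\int_0^tg_i\), so that \(\int_0^t\norm{G_{i\cdot}}\le\psi_i(t)+C\eta^{p-1}H\). The lemma bounds the \(i\)th rows of \(m\) and \(V^\top Z\), and~\eqref{eq:E} gives
\[
|E_{ij}|\le C\delta\big(\eta+\eta^{p-1}H+\psi_i\big)+C\eta Q .
\]
After integration this becomes
\begin{equation}\label{eq:fine}
\int_0^t|E_{ij}|\le C\omega\eta+C\delta\int_0^t\psi_i .
\end{equation}

\smallskip
\noindent\emph{Step 2: the selected entries.} Let \(\rho=1/\log N\). Let \(\tau_i'\le\tau_i\) be the first times at which \(a_i\) reaches \(\rho\) and \(1-\varepsilon/2\) respectively, both capped at \(\mathcal T\). Fix \(k\in[\rc]\), and consider the increasing function
\[
\phi(t)=a_k(0)+\int_0^t(1-a_k^2)g_k .
\]
On \([0,\tau_k]\) we have \(1-a_k^2\ge\varepsilon/2\), and also \(a_k(0)\ge c\eta\). Hence \(\eta+\psi_k\le C\phi\). By~\eqref{eq:a} and~\eqref{eq:fine}, it follows that \(a_k=(1+O(\omega))\phi\) on this interval. In particular, \(a_k>0\) and \(\phi\le1-\varepsilon/3\) there, and
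\[
\dot\phi=(1+O(\omega))\,w_{kk}\,\phi^{p-1}(1-\phi^2).
\]
Separating variables gives
\[
t=(1+O(\omega))\int_{a_k(0)}^{\phi(t)}\frac{\mathrm dx}{w_{kk}\,x^{p-1}(1-x^2)}\qquad\text{for }t\le\tau_k .
\]
Uniformly over upper limits in \([\rho/2,1-\varepsilon/3]\), this integral equals \((s_k+o(1))T_\ast\). Consequently,
\begin{equation}\label{eq:times}
\tau_k\le(s_k+o(1))T_\ast,\qquad\text{and}\qquad\tau_k'=(s_k+o(1))T_\ast\ \text{ if }\tau_k'<\mathcal T .
\end{equation}
If \(\tau_k<\mathcal T\), then \(a_k\ge1-\varepsilon\) on \([\tau_k,\mathcal T]\) by~\eqref{eq:mono}. So \(a_k\) does not vanish on \([0,\mathcal T]\).

The change of variable \(x=\phi(t)\) also gives
\[
\delta\int_0^{\tau_k}\psi_k\le C\delta\int_{a_k(0)}^1x^{2-p}\dd x\le C\delta\,\eta T_\ast\log N\le C\omega\eta .
\]
Since \(\psi_i=0\) for \(i>\rc\), we conclude from~\eqref{eq:fine} that
\begin{equation}\label{eq:row}
\psi_i(\tau_i)\le C\qquad\text{and}\qquad\int_0^{\tau_i}|E_{ij}|\le C\omega\eta\qquad\text{for all }i,j\in[r].
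\end{equation}

\smallskip
\noindent\emph{Step 3: the other entries.} Let \(i\ne j\) with \(k=\min(i,j)\le\rc\), and put \(\tau=\min(\tau_i',\tau_j')\). On \([0,\tau]\), the two terms of~\eqref{eq:b} that are linear in \(b\) are bounded by \(C\rho\eta(g_i+g_j)\). By~\eqref{eq:row}, their integrals and that of \(|E_{ij}|\) are \(o(\eta)\). Thus \(z(s)=b_{ij}(sT_\ast)/\eta\) satisfies \(|z|\le B\) and
\[
z(s)=y_{ij}+w_{ij}\int_0^sz^{p-1}+o(1),\qquad\text{uniformly for }s\le\tau/T_\ast .
\]
As \(\tau/T_\ast\le s_k+o(1)\), Gr\"onwall's inequality gives \(z=z_{ij}+o(1)\). Hence \(|b_{ij}|\le B_0\eta\) on \([0,\tau]\), and the same holds for \(b_{ji}\).

If \(\tau<\mathcal T\), then \(\max(a_i,a_j)\ge\rho/2\) on \([\tau,\mathcal T]\) by~\eqref{eq:mono}. On this interval, Lemma~\ref{lem:contraction} and~\eqref{eq:crude} give \(\dot L_{ij}\le-c\rho^pL_{ij}+C(\delta+\eta Q)\). Therefore
\[
L_{ij}(t)\le L_{ij}(\tau)+C\delta\rho^{-p}+C\eta J\le(c_i+c_j)B_0\eta+o(\eta).
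\]
By the choice of \(B\), we have \(|b_{ij}|<B\eta\) on all of \([0,\mathcal T]\).

It remains to consider \(i,j>\rc\). Such pairs exist only for odd \(p\), and they have \(y_{ij}<0\) and \(\tau_i=\mathcal T\). Here \(\dot b_{ij}=w_{ij}b_{ij}^{p-1}+E_{ij}\ge E_{ij}\), so \(b_{ij}>-B\eta\) by~\eqref{eq:row}. Moreover, a passage of \(b_{ij}\) from \(0\) to \(\mu\eta\), where \(\mu=N^{-3\kappa/2}\), would require
\[
\mu\eta\le C\mu^2\eta^{p-1}H+C\omega\eta\le CN^{-2\kappa}\eta,
\]
which is false for large \(N\). Thus \(|b_{ij}|<B\eta\) on \([0,\mathcal T]\) in this case too.

\smallskip
Steps 2 and 3 show that \(\mathcal T=H\). Since \(H\gg T_\ast\), both \(\tau_k'\) and \(\tau_k\) equal \((1+o(1))t_k^\ast\) by~\eqref{eq:times}. We have shown that \(a_k>0\) and \(|b_{ij}|\le B\eta\) on \([0,H]\), that \(a_k\le\rho\) on \([0,\tau_k']\), and that \(a_k\ge1-\varepsilon\) on \([\tau_k,H]\). This is (a).
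\end{proof}

\subsection{Stability of the recovered spikes}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:stability}}]
We may assume that \(\varepsilon\) is small. In this proof the constants do not depend on \(\varepsilon\). Use the splitting with \(q=r\), and put \(L=\sum_{i<j}L_{ij}\). Then \(\norm b\le CL\), so~\eqref{eq:E} gives \(\norm F+\norm E\le C(L^2+\delta)\). If \(\varepsilon'\) is small enough, the inequalities
\begin{equation}\label{eq:region}
L<\varepsilon^p,\qquad a_k>1-\varepsilon\ \text{ for }k\in[\rc],\qquad a_r>-\varepsilon
\end{equation}
hold at time \(t_0\). Suppose that one of them first fails at a time \(t_1>t_0\).

Every pair \(i<j\) has \(i\le\rc\), and hence \(|a_ig_i|\ge c\) on \([t_0,t_1]\). Lemma~\ref{lem:contraction} with \(\beta=\varepsilon\) gives \(\dot L\le-cL+C\delta\) on this interval. Thus \(L(t_1)\le\max(L(t_0),C\delta)<\varepsilon^p\) for large \(N\).

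So at time \(t_1\), either \(a_k=1-\varepsilon\) for some \(k\le\rc\), or \(a_k=-\varepsilon\) for \(k=r\). The second case requires \(\rc=r-1\), so that \(p\) is odd. In both cases \((1-a_k^2)g_k\ge c\varepsilon^{p-1}\), and~\eqref{eq:a} gives
\[
\dot a_k(t_1)\ge c\varepsilon^{p-1}-C(\varepsilon^{2p}+\delta)>0 .
\]
This is impossible, because \(a_k\) reaches its lower bound from above. Hence~\eqref{eq:region} holds for all \(t\ge t_0\).
\end{proof}

\appendix

\section{Estimates for the initialization and the noise}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prob}}]
\emph{Condition 1.} Let \(\norm{\boldsymbol W}_{\mathrm{inj}}\) be the supremum of \(\langle\boldsymbol W,x_1\otimes\dots\otimes x_p\rangle\) over unit vectors \(x_1,\dots,x_p\). On the unit ball, \(\zeta\) has Lipschitz constant at most \(p(p-1)\norm{\boldsymbol W}_{\mathrm{inj}}/\sqrt N\). By comparing volumes, the unit sphere has a \(\frac1{2p}\)-net with at most \((4p+1)^N\) points. Replacing one argument at a time shows that \(\norm{\boldsymbol W}_{\mathrm{inj}}\) is at most twice the maximum over \(p\)-tuples from the net. Each tuple gives a standard Gaussian, so
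\[
\Prob\big(\norm{\boldsymbol W}_{\mathrm{inj}}>2K\sqrt N\big)\le(4p+1)^{pN}\exp(-K^2N/2).
\]
This tends to zero for a large constant \(K\).

\emph{Condition 2.} The map \(\zeta\) is a homogeneous polynomial of degree \(p-1\). It therefore sends a subspace of dimension \(d\) into the span of at most \(d^{p-1}\) vectors. Hence \(\dim\mathcal K_{i,n_0+1}\le D\) for a constant \(D=D(p,r,\alpha)\). This subspace is determined by \(\boldsymbol W\), \(\boldsymbol X_0\), and \((e_l)_{l\ne i}\). Given these, \(e_i\) is uniform on the unit sphere of a subspace of dimension \(N-r+1\), so its covariance is at most \(\boldsymbol I_N/(N-r+1)\). Thus
\[
\E\norm{\Pi_{i,n_0+1}e_i}^2\le\frac D{N-r+1}.
\]
By Markov's inequality, Condition 2 fails with probability at most \(\gamma/3\) if \(C_0\) is large.

\emph{Condition 3.} We can write \(U(0)=\Xi(\Xi^\top\Xi)^{-1/2}\), where \(\Xi\) is a standard Gaussian \(N\times r\) matrix independent of \(V\). Then
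\[
m(0)/\eta=V^\top\Xi\,(\Xi^\top\Xi/N)^{-1/2}.
\]
Here \(V^\top\Xi\) is a standard Gaussian \(r\times r\) matrix, and \(\Xi^\top\Xi/N\to\boldsymbol I_r\) in probability. This proves the convergence in law. The generic matrices form an open set of full Gaussian measure. This set contains a compact \(\mathcal Y\) whose interior has measure greater than \(1-\gamma/3\), and Condition 3 then fails with probability at most \(\gamma/3\) for large \(N\).
\end{proof}

\end{document}
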